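\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage,mathtools,esint}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{question*}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example*}{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
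\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\RE}{Re}

\begin{document}

\title{Lipschitz Regularity of Elliptic Systems with Large Barron Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the Lipschitz estimate for uniformly elliptic systems in divergence form whose coefficient matrix has finite spectral Barron norm of order zero. It holds in the interior at all scales, and up to the boundary for the Dirichlet problem in $C^{1,\alpha}$ domains. The constant depends on the coefficients only through the ratio of their Barron norm to their ellipticity constant. No smallness, modulus of continuity or condition on the frequencies is assumed. The estimate can fail for Fourier coefficients of size $1/(n\log n)$, and it cannot be upgraded to a Barron bound on the gradient. For coercive scalar equations on $\R^d$ with Barron data, we deduce that two-layer cosine networks approximate the solution and its gradient, in $L^2$ of any probability measure, at an algebraic rate whose exponent is independent of $d$. The multiplicative constants do depend on $d$.
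\end{abstract}

\section{Introduction}

A function that is an average of plane waves can be approximated by sampling those waves. Barron \cite{Bar93} used this idea, which goes back to Maurey \cite{Pis81}, to show that two-layer neural networks reach a mean square error $O(1/n)$ with $n$ neurons, for any probability measure and in any dimension. For the cosine networks
\begin{equation}\label{eq:network}
u_n(x)=\frac1n\sum_{i=1}^n a_i\cos(w_i^\top x+b_i),
\end{equation}
the error is governed by the \emph{spectral Barron norm}
\[
\|g\|_{\CB}=|\nu|(\R^d),\qquad g(x)=\int_{\R^d}e^{\ii\omega^\top x}\dd\nu(\omega).
\]
This has led to a regularity theory for partial differential equations (PDEs) with Barron coefficients. Recently, Chen, Huang, Yang and Zhou \cite{CHYZ26} extended it to equations with a variable leading coefficient,
\begin{equation}\label{eq:scalar}
-\Div(A\nabla u)+b\cdot\nabla u+cu=f\quad\text{on }\R^d .
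\end{equation}
They show that $u$ has two more Barron derivatives than $f$. Their main hypothesis is that $A$ differs from a constant matrix by less than its ellipticity constant, in a Barron norm of order at least one. This is a strong restriction, since a matrix field can be uniformly close to the identity and still have a very large Barron norm.

Two obstacles appear when the smallness is dropped. On the Fourier side, the Barron norm of $1/a$ is not controlled by $\|a\|_\CB$ and $\inf a$ \cite{WP38,Nik99}. So Barron estimates in terms of these quantities fail even for $(au')'=0$. On the physical side, the norm $\|\cdot\|_\CB$ is invariant under dilations and gives no modulus of continuity. For coefficients that are merely bounded, gradients need not be bounded \cite{Mey63}, and solutions of systems need not be bounded either \cite{DG68}. This leaves the following problem.

\begin{question*}
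Do ellipticity and a bound on the Barron norm of $A$, however large, control the gradient of a solution?
\end{question*}

\subsection*{Our Contribution}
We show that they do, for complex systems of any size,
\begin{equation}\label{eq:system}
-\Div(A\nabla u)=f+\Div F,\qquad u\colon\Omega\subseteq\R^d\to\C^m .
\end{equation}
The precise statement is Theorem~\ref{thm:main}.

\begin{theorem*}[Informal version]
Suppose that $\RE\ip{A(x)\zeta}{\zeta}\ge\lambda|\zeta|^2$ and $\|A\|_\CB\le K$. Then for every $R>0$, every solution of $\Div(A\nabla u)=0$ in $B_R$ satisfies
\[
\|\nabla u\|_{L^\infty(B_{R/2})}\le C(d,m,K/\lambda)\Bigl(\fint_{B_R}|\nabla u|^2\Bigr)^{1/2}.
\]
The corresponding estimate holds up to the boundary for the Dirichlet problem in bounded $C^{1,\alpha}$ domains.
\end{theorem*}

Thus $\|A\|_\CB\le K$ is a scale-invariant condition for Lipschitz regularity. It allows oscillations of order one at arbitrarily small scales, in all directions, and with any resonances between them. It also yields Calder\'on--Zygmund estimates and a Liouville theorem (Corollary~\ref{cor:CZ}).

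\begin{example*}
Let $A=(2+h)I_d$, where $h$ is a network of the form \eqref{eq:network} with
\[
\sup_x|h(x)|\le1,\qquad \frac1n\sum_{i=1}^n|a_i|\le100 .
\]
Then the estimate above holds with a constant that depends only on $d$. The width $n$, the inner weights $w_i$ and the biases $b_i$ do not enter.
\end{example*}

The theorem is sharp in two respects (Proposition~\ref{prop:sharp}). Summability of the Fourier coefficients of $A$ cannot be weakened to decay of order $1/(n\log n)$. Also, the $L^\infty$ norm of $\nabla u$ cannot be replaced by a local Barron norm.

In spite of the second fact, the theorem leads to neural network approximation. For coercive equations \eqref{eq:scalar} with Barron data and any probability measure $\mu$, a network \eqref{eq:network} with at most $C\varepsilon^{-2-6K^2/\lambda^2}$ neurons reaches accuracy $\varepsilon$ in $H^1(\mu)$ (Theorem~\ref{thm:approx}). The exponent is independent of $d$. The prefactor $C$ depends on $d$, and we make no claim about its growth.

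The main idea is to use Barron's sampling as a tool of regularity theory. In each term of a perturbation series we replace the copies of the coefficient by independent random networks of small width. This does not change the expectation. A narrow network can be active at only a few dyadic scales, and at a given scale it typically acts like the true coefficient. Together these facts show that the homogenization errors are summable over all scales.

\subsection*{Related Works}
Barron regularity for equations with constant principal part was developed in \cite{LLW21,CLLZ23,FL25}. Variable principal parts are treated under smallness conditions in \cite{CHYZ26,CLT26}. Ji and Wang \cite{JW26} allow large variations in parabolic equations, assuming more than four Barron derivatives of the diffusion coefficient. In \cite{CLL21,MLLR23}, solutions are approximated in Sobolev norms for Lebesgue measure by truncating an iteration that converges in the energy norm. We also truncate an iteration. The new point is that it converges uniformly, together with its gradient, with no derivative assumed on $A$.

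Lipschitz estimates for rapidly oscillating coefficients start with the periodic theory of Avellaneda and Lin \cite{AL87}. Armstrong and Shen \cite{ASh16} treat H\"older continuous almost periodic coefficients with a logarithmic rate of almost periodicity, and ask whether that rate can be weakened. Niu and Zhuge \cite{NZ24} obtained $W^{1,p}$ estimates for finitely many arbitrary scales. The results closest to ours are two recent ones. Niu, Wang, Xu and Zhuge \cite{NWXZ26} prove the Lipschitz estimate for quasiperiodic coefficients with arbitrary frequencies; such coefficients have finitely many basic frequencies. Shen, Xu and Zhuge \cite{SXZ26} allow infinitely many scales under conditions on their separation and amplitudes.

Our theorem places no bound on the number of frequencies and needs no separation. It also covers continuous spectrum, where $A$ is not almost periodic. It does not contain the results just cited, because a H\"older continuous periodic function can have infinite Barron norm.

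Several ingredients are borrowed. The perturbation series is that of Meyers \cite{Mey63}. Lemma~\ref{lem:count} is a form of a lemma of Goemans \cite{Rad92}, and we prove it by the count of distinct subset sums associated with Erd\H{o}s. Skew-symmetric flux correctors are standard in homogenization \cite{GNO20}. The final iteration follows Armstrong and Smart \cite{ASm16} and \cite{ASh16}. The new step is Proposition~\ref{prop:key}.

\subsection*{Organization of the Paper}
\begin{itemize}
\item Section~\ref{sec:main} states the results and outlines the argument.
\item Section~\ref{sec:proof} proves the regularity theorem and its consequences.
\item Appendix~\ref{app:sharp} gives the two examples that show sharpness.
\end{itemize}

\section{Main Results and Outline of the Proof}\label{sec:main}

Throughout, $d\ge2$ and $V=\C^{m\times d}$, with the Euclidean inner product $\ip{\cdot}{\cdot}$. The space $\mathcal L(V)$ of linear maps on $V$ carries the operator norm.

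\begin{definition}
A function $g$ on $\R^d$ with values in $\C$, $V$ or $\mathcal L(V)$ belongs to the \emph{spectral Barron space} $\CB$ if $g(x)=\int e^{\ii\omega^\top x}\dd\nu(\omega)$ for a finite Borel measure $\nu$ with values in the same space. The norm $\|g\|_\CB$ is the total variation of $\nu$.
\end{definition}

This is the Fourier--Stieltjes algebra. It contains the constants, all networks \eqref{eq:network}, and the spaces $\CB^s$, $s\ge0$, of \cite{CHYZ26}. We have $\|g\|_\infty\le\|g\|_\CB$ and $\|gh\|_\CB\le\|g\|_\CB\|h\|_\CB$. Invertible affine changes of the variable $x$ preserve the norm.

\begin{assumption}\label{assum}
The coefficient $A\colon\R^d\to\mathcal L(V)$ satisfies, for some $0<\lambda<K$:
\begin{enumerate}
\item[(A1)] $\RE\ip{A(x)\zeta}{\zeta}\ge\lambda|\zeta|^2$ for all $x\in\R^d$ and $\zeta\in V$;
\item[(A2)] $\|A\|_\CB\le K$.
\end{enumerate}
\end{assumption}

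\begin{theorem}\label{thm:main}
Let Assumption~\ref{assum} hold, let $p>d$, and let $F\in\CB$.
\begin{enumerate}[(1)]
\item If $f\in L^p(B_R)$ and $u\in H^1(B_R)$ is a weak solution of \eqref{eq:system} in $B_R$, then
\begin{equation}\label{eq:interior}
\|\nabla u\|_{L^\infty(B_{R/2})}\le C\biggl\{\Bigl(\fint_{B_R}|\nabla u|^2\Bigr)^{1/2}+\frac R\lambda\Bigl(\fint_{B_R}|f|^p\Bigr)^{1/p}+\frac{\|F\|_\CB}{\lambda}\biggr\},
\end{equation}
where $C$ depends only on $d,m,p$ and $K/\lambda$.
\item Let $\Omega$ be a bounded $C^{1,\alpha}$ domain, $0<\alpha<1$. If $f\in L^p(\Omega)$ and $g\in C^{1,\alpha}(\overline\Omega)$, then the weak solution $u\in g+H^1_0(\Omega)$ of \eqref{eq:system} satisfies
\[
\|\nabla u\|_{L^\infty(\Omega)}\le C\bigl(\|g\|_{C^{1,\alpha}(\overline\Omega)}+\lambda^{-1}\|f\|_{L^p(\Omega)}+\lambda^{-1}\|F\|_\CB\bigr),
\]
where $C$ depends only on $d,m,p,\alpha,\Omega$ and $K/\lambda$.
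\end{enumerate}
\end{theorem}

\begin{remark}
A fixed $A\in\CB$ is a small Barron perturbation of a constant on sufficiently small balls, but the radius of these balls is not controlled by $K$. The content of the theorem is its uniformity. In particular, it applies to
\[
A(x/\varepsilon),\qquad A(y)=\sum_nA_ne^{\ii w_n^\top y},\qquad \sum_n|A_n|\le K,
\]
with one constant for all $\varepsilon>0$ and all frequencies $w_n$ for which (A1) holds. So the Avellaneda--Lin estimates hold for every uniformly elliptic almost periodic coefficient with an absolutely convergent Fourier series.
\end{remark}

\begin{corollary}\label{cor:CZ}
Let Assumption~\ref{assum} hold.
\begin{enumerate}[(1)]
\item Let $1<q<\infty$ and $F\in L^2(\R^d)\cap L^q(\R^d)$. The solution of $-\Div(A\nabla u)=\Div F$ with $\nabla u\in L^2(\R^d)$ satisfies $\|\nabla u\|_{L^q}\le C(d,m,q,K/\lambda)\,\lambda^{-1}\|F\|_{L^q}$.
\item A solution of $\Div(A\nabla u)=0$ on $\R^d$ with $\fint_{B_R}|u|^2=o(R^2)$ as $R\to\infty$ is constant.
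\end{enumerate}
\end{corollary}

We outline the proof of Theorem~\ref{thm:main}. After a normalization, $A=I-E$ with $\|E\|_\infty\le\theta<1$ and $\|E\|_\CB\le2$.
\begin{enumerate}[Step 1.]
\item At each dyadic scale we solve the high-frequency part of the equation by a Neumann series in $E$. We measure how much this series moves low frequencies to that scale, and prove that these quantities have a bounded sum.
\item From this we build correctors and an effective matrix at every scale, with summable errors.
\item We compare $u$ with solutions of constant coefficient systems and run a Campanato iteration.
\end{enumerate}
There are two main difficulties.
\begin{enumerate}[(1)]
\item The $k$th term of the series has two obvious bounds. Energy estimates give roughly $\theta^k$ at each scale, which is not summable over scales. The Barron norm gives $2^k$ for the sum over scales, which is not summable over $k$. Interpolation between them loses summability over scales. Random sampling gives both decays at once.
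\item The errors are summable, but their powers of order less than one need not be. The comparison in Step~3 must therefore be linear in the errors, even at the boundary. For this we cut off each frequency block of the corrector in its own boundary layer.
\end{enumerate}

We now return to \eqref{eq:scalar}. For a Borel probability measure $\mu$ on $\R^d$ and $v\in C^1$, write $\|v\|_{H^1(\mu)}^2=\int(|v|^2+|\nabla v|^2)\dd\mu$.

\begin{theorem}\label{thm:approx}
Let $A,b,c,f\in\CB$ be real, and suppose that the $(d+1)\times(d+1)$ matrix
\[
\mathbf A=\begin{pmatrix}A&0\\ b^\top&c\end{pmatrix}
\]
satisfies (A1) and (A2). Then \eqref{eq:scalar} has a unique weak solution $u\in W^{1,\infty}(\R^d)$. It belongs to $C^1$, and $\|u\|_{W^{1,\infty}}\le C\lambda^{-1}\|f\|_\CB$. For every Borel probability measure $\mu$ and every $\varepsilon\in(0,1)$, there is a network \eqref{eq:network} with
\[
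\|u-u_n\|_{H^1(\mu)}\le\varepsilon\lambda^{-1}\|f\|_\CB,\qquad n\le C\varepsilon^{-2-6K^2/\lambda^2}.
\]
The constant $C$ depends only on $d$ and $K/\lambda$.
\end{theorem}

Condition (A1) for $\mathbf A$ holds, for instance, if $A\ge2\lambda I_d$, $c\ge2\lambda$ and $|b|\le2\lambda$ pointwise. It restricts the drift, which the basic theorem of \cite{CHYZ26} does not. The Barron norms, however, may be arbitrarily large, and $\mu$ may be singular.

\begin{proposition}\label{prop:sharp}
Let $m=1$.
\begin{enumerate}[(1)]
\item There is a continuous, periodic, real symmetric $A$ with $\frac12I_d\le A\le\frac32I_d$ and the following properties. Its Fourier coefficients, in decreasing order of size, are $O(1/(n\log n))$, and hence lie in $\ell^q$ for all $q>1$. Some $u\in H^1(B_1)$ solves $\Div(A\nabla u)=0$ and has $\nabla u\notin L^\infty(B_{1/2})$.
\item There are a real $a\in\CB(\R)$ with $a\ge1$, and solutions $u_\varepsilon$ of $\Div(a(x_1/\varepsilon)\nabla u_\varepsilon)=0$ on $\R^d$, such that $|\nabla u_\varepsilon|\le1$ and
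\[
\inf\bigl\{\|G\|_\CB: G=\partial_1u_\varepsilon\text{ on }B_{1/2}\bigr\}\to\infty\quad\text{as }\varepsilon\to0 .
\]
\end{enumerate}
\end{proposition}

\section{Proof of the Regularity Theorem}\label{sec:proof}

\subsection{Reductions and Basic Properties}

We may assume $F=0$. Indeed, if $F\ne0$, add the unknown $u'=\lambda^{-1}\|F\|_\CB\,x_1$ and set
\[
\widetilde A(\zeta,\zeta')=\bigl(A\zeta+\lambda\zeta_1'F/\|F\|_\CB,\ \lambda\zeta'\bigr),\qquad(\zeta,\zeta')\in V\times\C^d .
\]
Then $\widetilde A$ satisfies Assumption~\ref{assum} with constants $\lambda/2$ and $3K$, and $-\Div(\widetilde A\nabla(u,u'))=(f,0)$. In part~(2), the new boundary datum is $(g,u')$.

Next multiply the equation by $\lambda/K^2\le1/\lambda$. For $E=I-\lambda K^{-2}A$ we have $|E\zeta|^2\le(1-\lambda^2/K^2)|\zeta|^2$. So we may assume
\begin{equation}\label{eq:normal}
A=I-E,\qquad\|E\|_\infty\le\theta\coloneqq(1-\lambda^2/K^2)^{1/2}<1,\qquad\|E\|_\CB\le2 .
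\end{equation}
The pointwise adjoint $A^*$ satisfies the same conditions. Until Section~\ref{sec:iteration}, constants depend only on $d,m,\theta$. By the polar decomposition of the Fourier measure of $E$, there is a random plane wave $X$ with
\begin{equation}\label{eq:wave}
E(x)=\EE X(x),\qquad X(x)=Me^{\ii\omega^\top x},\qquad M\in\mathcal L(V),\quad|M|\le2 .
\end{equation}

Fix a smooth $\psi\colon\R^d\to[0,1]$ with $\psi=1$ for $|\xi|\le1$ and $\psi=0$ for $|\xi|\ge2$. For $j\in\Z$, let $S_j$ be the Fourier multiplier with symbol $\psi(2^{-j}\xi)$. Let $\Delta_j=S_j-S_{j-1}$; its symbol is supported in $2^{j-1}\le|\xi|\le2^{j+1}$. Let $P$ be the projection onto gradients, whose symbol is the orthogonal projection $\zeta\mapsto\zeta\xi\xi^\top/|\xi|^2$ of $V$. Put
\[
Q_j=P(I-S_j)=\sum_{i>j}P\Delta_i .
\]
The symbol of $Q_j$ is smooth with bounded derivatives. So $Q_j$ acts on tempered distributions and does not enlarge their Fourier support. Its norm on $L^2$ is at most $1$.

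For $l\in\Z$, $y\in\R^d$ and a parameter $\kappa\in(0,1]$, let $\varpi(x)=(1+\kappa2^l|x-y|)^{-d}$. Let $H_{l,y}$ be the Hilbert space of $V$-valued functions with norm
\[
\|g\|_{l,y}=\|\varpi g\|_{L^2}/\|\varpi\|_{L^2}.
\]
The space $\CU$ of uniformly locally square integrable functions is normed by $\sup_y\|g\|_{l,y}$. Different choices of $l$ and $\kappa$ give equivalent norms.

\begin{lemma}\label{lem:weight}
For every $\eta>0$ there is $\kappa=\kappa(d,m,\eta)$ such that $Q_j$ has norm at most $1+\eta$ on $H_{l,y}$ for all $j\ge l$ and all $y$. Moreover,
\begin{equation}\label{eq:eval}
\|S_lh\|_{l,y}\le C\|h\|_\infty,\qquad|\Delta_{l+3}g(y)|+|S_lg(y)|\le C_\kappa\|g\|_{l,y}.
\end{equation}
\end{lemma}

\begin{proof}
The kernel of $P\Delta_i$ is $2^{id}\mathcal K(2^iz)$ for a fixed Schwartz function $\mathcal K$. Also,
\[
|\varpi(x)-\varpi(x')|\le\varpi(x')\bigl((1+\kappa2^l|x-x'|)^d-1\bigr).
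\]
For $i>l$, Young's inequality therefore gives $\|\varpi P\Delta_ig-P\Delta_i(\varpi g)\|_{L^2}\le C\kappa2^{l-i}\|\varpi g\|_{L^2}$. Summing over $i>j$, for $g\in C_c^\infty$ we get $\|\varpi Q_jg\|_{L^2}\le(1+C\kappa)\|\varpi g\|_{L^2}$. The first claim follows by density. The bounds \eqref{eq:eval} follow from Young's inequality and the Cauchy--Schwarz inequality.
\end{proof}

Set $\theta_1=(1+\theta)/2$. Fix $\eta\in(0,1)$ with $(1+\eta)(\theta+\eta)\le\theta_1$, and fix the corresponding $\kappa$. Then $Q_jE$ has norm at most $\theta_1$ on $H_{l,y}$ for $j\ge l$. Hence $I-Q_jE$ is invertible on $\CU$, and we define
\[
T_j=E(I-Q_jE)^{-1}=\sum_{k\ge1}E(Q_jE)^{k-1}.
\]

\subsection{Summation over Scales}

This subsection carries out Step~1. Let $\Sigma_l=\{\xi:2^{l+1}\le|\xi|<2^{l+5}\}$. A point belongs to at most four of these shells. A sum of $k$ sets of size $n$ can have $n^k$ elements, but it meets only polynomially many shells.

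\begin{lemma}\label{lem:count}
Let $\Lambda_1,\dots,\Lambda_k\subset\R^d$ have at most $n$ elements each. Then $\Lambda_1+\dots+\Lambda_k$ meets $\Sigma_l$ for at most $20(nk)^2$ integers $l$.
\end{lemma}

\begin{proof}
List these integers in increasing order and keep every fifth one, starting with the first. This gives points $\xi_1,\dots,\xi_J$ of the sumset with $|\xi_{t+1}|>2|\xi_t|>0$, and the list has at most $5J$ entries. Since $|\xi_t|>|\xi_1|+\dots+|\xi_{t-1}|$, the $2^J$ subset sums of these points are distinct. Each subset sum is a combination of the at most $nk$ elements of $\Lambda_1,\dots,\Lambda_k$, with coefficients in $\{0,\dots,J\}$. Hence $2^J\le(J+1)^{nk}\le2^{2nk\sqrt J}$, and so $J\le4(nk)^2$.
\end{proof}

We use the following form of Hoeffding's inequality \cite[Theorem~3.5]{Pin94}. If $\xi_1,\dots,\xi_n$ are independent centered random vectors in a separable Hilbert space and $\|\xi_s\|\le b$, then
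\begin{equation}\label{eq:pinelis}
\PP\bigl(\|\xi_1+\dots+\xi_n\|>t\bigr)\le2\exp\bigl(-t^2/(2nb^2)\bigr).
\end{equation}

\begin{proposition}\label{prop:key}
The numbers $a_l=\sup_{j\ge l}\|\Delta_{l+3}T_jS_l\|_{L^\infty\to L^\infty}$ satisfy $\sum_{l\in\Z}a_l\le C$.
\end{proposition}

\begin{proof}
Fix $k\ge1$. For each $l$ in a finite set of integers, choose $j_l\ge l$, a point $y_l$, and a function $h_l$ with $\|h_l\|_\infty\le1$. For bounded matrix fields $X_1,\dots,X_k$, define the multilinear expression
\[
\Gamma_l(X_1,\dots,X_k)=\bigl[\Delta_{l+3}X_kQ_{j_l}X_{k-1}\cdots Q_{j_l}X_1S_lh_l\bigr](y_l)\in V .
\]
We will prove that
\begin{equation}\label{eq:goal}
\sum_l|\Gamma_l(E,\dots,E)|\le Ck^4\theta_1^k,
\end{equation}
with $C$ independent of these choices. Taking the supremum over the choices and then summing over $k$ proves the proposition.

By Lemma~\ref{lem:weight}, there is a constant $C_0$ such that
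\begin{equation}\label{eq:crude}
|\Gamma_l(X_1,\dots,X_k)|\le C_0(1+\eta)^k\prod_i\|X_i\|_\infty .
\end{equation}
We take $C_0$ to be the product of the two constants in \eqref{eq:eval}.

Suppose that the $X_i$ are plane waves with frequencies $\omega_i$. Then the function to which $\Delta_{l+3}$ is applied has Fourier support within distance $2^{l+1}$ of $\omega_1+\dots+\omega_k$. The symbol of $\Delta_{l+3}$ is supported in $2^{l+2}\le|\xi|\le2^{l+4}$. Therefore
\begin{equation}\label{eq:support}
\Gamma_l(X_1,\dots,X_k)=0\quad\text{unless}\quad\omega_1+\dots+\omega_k\in\Sigma_l .
\end{equation}

\medskip\noindent\textbf{Sampling.}
Let $n=\lceil200k/\eta^2\rceil$. Take independent copies $X_{i,s}$ of the wave \eqref{eq:wave}, for $1\le i\le k$ and $1\le s\le n$, and put
\[
Y_i=\frac1n\sum_{s=1}^nX_{i,s},\qquad Z_l=\Gamma_l(Y_1,\dots,Y_k),\qquad Z_l^0=\Gamma_l(X_{1,1},\dots,X_{k,1}).
\]
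For fixed $g\in H_{l,y_l}$ we have $\EE[Y_ig]=Eg$ as a Bochner integral. By independence and multilinearity, $\EE Z_l=\Gamma_l(E,\dots,E)$. Also,
\begin{equation}\label{eq:expand}
Z_l=n^{-k}\sum_{s_1,\dots,s_k}\Gamma_l(X_{1,s_1},\dots,X_{k,s_k}).
\end{equation}
From \eqref{eq:crude}, \eqref{eq:support}, \eqref{eq:expand} and Lemma~\ref{lem:count}, every sample satisfies
\begin{equation}\label{eq:two}
\#\{l:Z_l\ne0\}\le20(nk)^2,\qquad\sum_l|Z_l^0|\le4C_0\,4^k .
\end{equation}

\medskip\noindent\textbf{Concentration at one scale.}
Let $\mathcal G$ be the $\sigma$-field generated by $X_{1,1},\dots,X_{k,1}$, and let $\mathcal E_l$ be the event $\{|Z_l|>C_0\theta_1^k\}$. We claim that
\begin{equation}\label{eq:tail}
\PP(\mathcal E_l\mid\mathcal G)\le2k\,8^{-k}.
\end{equation}
Work in $H_{l,y_l}$, and set $g_1=S_lh_l$ and $g_{i+1}=Q_{j_l}Y_ig_i$. Condition on $\mathcal G$ and on all $X_{i',s}$ with $i'<i$. Then $g_i$ is fixed, and
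\[
Y_ig_i=Eg_i+\frac1n(X_{i,1}-E)g_i+\frac1n\sum_{s=2}^n(X_{i,s}-E)g_i .
\]
The first term has norm at most $\theta\|g_i\|$. The second has norm at most $3\|g_i\|/n\le\eta\|g_i\|/2$. The vectors $(X_{i,s}-E)g_i$ with $s\ge2$ are independent and centered, with norms at most $3\|g_i\|$. By \eqref{eq:pinelis},
\[
\|Y_ig_i\|\le(\theta+\eta)\|g_i\|
\]
except with conditional probability at most $2e^{-n\eta^2/72}\le2\cdot8^{-k}$. If this inequality holds for all $i\le k$, then Lemma~\ref{lem:weight} gives $|Z_l|\le C_0(1+\eta)^k(\theta+\eta)^k\le C_0\theta_1^k$. A union bound over $i$ proves \eqref{eq:tail}.

\medskip\noindent\textbf{Summation.}
The number of scales $l$ is not bounded, so we cannot take a union bound over $l$. Instead, note that $\mathcal E_l$ is invariant under permutations of the samples within each $Y_i$. By \eqref{eq:expand}, the triangle inequality and this symmetry,
\[
\EE\bigl[|Z_l|\mathbf 1_{\mathcal E_l}\bigr]\le\EE\bigl[|Z_l^0|\mathbf 1_{\mathcal E_l}\bigr]
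=\EE\bigl[|Z_l^0|\,\PP(\mathcal E_l\mid\mathcal G)\bigr]\le2k\,8^{-k}\,\EE|Z_l^0| .
\]
Combining this with \eqref{eq:two}, we obtain
\[
\sum_l|\EE Z_l|\le C_0\theta_1^k\sum_l\PP(Z_l\ne0)+2k\,8^{-k}\,\EE\sum_l|Z_l^0|
\le20C_0(nk)^2\theta_1^k+8C_0k\,2^{-k}.
\]
Since $n\le Ck$ and $\theta_1\ge1/2$, this is \eqref{eq:goal}.
\end{proof}

\subsection{Correctors with Summable Errors}

We turn to Step~2. A field $\sigma=(\sigma^{\nu ab})$, with $\nu\le m$ and $a,b\le d$, is called \emph{skew} if $\sigma^{\nu ab}=-\sigma^{\nu ba}$. We write $(\Div\sigma)^{\nu a}=\sum_b\partial_b\sigma^{\nu ab}$. For skew $\sigma$, this field is divergence free.

\begin{proposition}\label{prop:corrector}
There are numbers $\delta_i\ge0$ with $\sum_{i\in\Z}\delta_i\le C$, and smooth fields $\overline A_j\colon\R^d\to\mathcal L(V)$, such that the following statements hold for every $j\in\Z$.
\begin{enumerate}[(1)]
\item $\|\overline A_j\|_\infty\le C$ and $\|\nabla\overline A_j\|_\infty\le\sum_{i\le j}2^i\delta_i$.
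\item For every unit vector $e\in V$ and every $i>j$, there are a smooth $\phi_i\colon\R^d\to\C^m$ and a smooth skew field $\sigma_i$ such that
\begin{gather}
\|\nabla\phi_i\|_\infty+\|\Div\sigma_i\|_\infty+2^i\bigl(\|\phi_i\|_\infty+\|\sigma_i\|_\infty\bigr)\le\delta_i,\label{eq:blocks}\\
A\Bigl(e+\sum_{i>j}\nabla\phi_i\Bigr)=\overline A_je+\sum_{i>j}\Div\sigma_i .\label{eq:flux}
\end{gather}
\item If $\sum_i2^{-|i-j|}\delta_i\le c_0$, where $c_0=c_0(d,m,\theta)>0$, then $\RE\ip{\overline A_j(x)e}{e}\ge\frac{1-\theta}2|e|^2$ for all $x$ and $e$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $j$ and a unit vector $e$. Let $G=(I-Q_jE)^{-1}e\in\CU$ and $W=EG=T_je$, so that $G=e+Q_jW$. The numbers $\beta_i=\|\Delta_iW\|_\infty$ are finite because $W\in\CU$. Multiplying the symbol of $P$ by a smooth annular cutoff shows that $\|P\Delta_iW\|_\infty\le C_1\beta_i$.

If $l\le j$, then $e=S_le$, and so $\beta_{l+3}\le a_l$. If $l>j$, then $(I-S_l)G=Q_lEG$, and so $W=T_lS_lG$. Here $S_lG=S_lh$ with $h=e+\sum_{j<i\le l+1}P\Delta_iW$. In both cases,
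\[
\beta_{l+3}\le a_l\Bigl(1+C_1\sum_{j<i\le l+1}\beta_i\Bigr).
\]
Hence $N_l=1+C_1\sum_{j<i\le l}\beta_i$ satisfies $N_{l+1}\le(1+C_1a_{l-2})N_l$ for $l\ge j$. By Proposition~\ref{prop:key}, $N_l\le C$. Therefore
\begin{equation}\label{eq:envelope}
\|\Delta_iW\|_\infty\le Ca_{i-3}\qquad\text{for all }i\in\Z,
\end{equation}
with $C$ independent of $j$ and $e$. We let $\delta_i$ be a large fixed multiple of $a_{i-3}$.

Define $\overline A_j(x)e=e-S_jW(x)$, which is linear in $e$. It is bounded by Lemma~\ref{lem:weight}. Since $S_jW$ is bounded, Bernstein's inequality shows that $\nabla S_lW\to0$ uniformly as $l\to-\infty$. Hence $\nabla S_jW=\sum_{i\le j}\nabla\Delta_iW$, and (1) follows from \eqref{eq:envelope}.

For $i>j$, let $R_i=-(I-P)\Delta_iW$, which is divergence free. With $\Delta$ the Laplacian, set
\[
\phi_i=\Delta^{-1}\Div\Delta_iW,\qquad\sigma_i^{\nu ab}=\Delta^{-1}\bigl(\partial_bR_i^{\nu a}-\partial_aR_i^{\nu b}\bigr).
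\]
Then $\nabla\phi_i=P\Delta_iW$ and $\Div\sigma_i=R_i$. All these functions have Fourier support where $|\xi|$ is comparable to $2^i$, so \eqref{eq:envelope} gives \eqref{eq:blocks}. We have $G=e+\sum_{i>j}\nabla\phi_i$ and $W=S_jW+\sum_{i>j}(\nabla\phi_i-R_i)$, with uniform convergence. Since $AG=G-W$, we obtain \eqref{eq:flux}.

For (3), put $\delta=\sum_i2^{-|i-j|}\delta_i$, $\phi=\sum_{i>j}\phi_i$ and $\sigma=\sum_{i>j}\sigma_i$. Then
\[
\|\phi\|_\infty+\|\sigma\|_\infty\le2^{-j}\delta,\qquad\|\nabla\phi\|_\infty+\|\Div\sigma\|_\infty\le C .
\]
Take $0\le\chi\in C_c^\infty(B_{2^{-j}}(x))$ with $\int\chi=1$ and $\|\nabla\chi\|_{L^1}\le C2^j$. Integration by parts shows that $\int\chi\nabla\phi$, $\int\chi\Div\sigma$ and $\int\chi\ip{\Div\sigma}{\nabla\phi}$ are all $O(\delta)$. By (1), $\overline A_j=\overline A_j(x)+O(\delta)$ on the support of $\chi$. So \eqref{eq:flux} gives
\[
\RE\ip{\overline A_j(x)e}{e}+C\delta\ge\RE\int\chi\ip{AG}{G}\ge(1-\theta)\Bigl|\int\chi G\Bigr|^2\ge1-\theta-C\delta .
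\]
This proves (3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:iteration}

Translations, rotations and dilations preserve \eqref{eq:normal}. We may therefore work at the origin and at unit scale, in one of two settings.
\begin{itemize}
\item[(I)] $D_r=B_r$. Here we put $g=0$ and $\alpha=1/2$.
\item[(B)] $D_r=\Omega\cap B_r$, where $\Omega\cap B_2=\{x_d>\gamma(x')\}\cap B_2$, $\gamma(0)=0$ and $\nabla\gamma(0)=0$. The $C^{1,\alpha}$ norm of $\gamma$ is so small that the sets $r^{-1}D_r$, $r\le1$, are Lipschitz domains with uniform constants. Moreover, $u=g$ on $\partial\Omega\cap B_1$.
\end{itemize}
In both settings $-\Div(A\nabla u)=f$ in $D_1$. Constants may now depend also on $p$ and $\alpha$. Write
\[
\|w\|_r=\Bigl(\fint_{D_r}|w|^2\Bigr)^{1/2},\qquad N=\|f\|_{L^p(D_1)}+\|g\|_{C^{1,\alpha}(\overline{D_1})}.
\]

We use Caccioppoli's inequality and the following classical facts; see \cite{Mey63,Gia83,GM12}. Let $\overline B$ be a constant matrix with the bounds in Proposition~\ref{prop:corrector}(1) and (3), and let $D=r^{-1}D_r$.
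\begin{itemize}
\item \emph{Meyers' estimate.} There is $q>2$ such that the solution $z\in H^1_0(D)$ of $-\Div(\overline B\nabla z)=w$ satisfies $\|\nabla z\|_{L^q(D)}\le C\|w\|_{L^2(D)}$.
\item \emph{Interior $H^2$ estimate.} On balls $B_{2t}(x)\subseteq D$, the same $z$ satisfies $\|\nabla^2z\|_{L^2(B_t(x))}\le C(t^{-1}\|\nabla z\|_{L^2(B_{2t}(x))}+\|w\|_{L^2(B_{2t}(x))})$.
\item \emph{Schauder's estimate.} Let $\Div(\overline B\nabla w)=0$ in $D_r$. In setting (B) let $w=\varphi$ on $\partial\Omega\cap B_r$, and in setting (I) put $\varphi=0$. Then
\[
r^\alpha[\nabla w]_{C^\alpha(D_{r/2})}\le C\bigl(r^{-1}\|w\|_r+r^{-1}\|\varphi\|_\infty+\|\nabla\varphi\|_\infty+r^\alpha[\nabla\varphi]_{C^\alpha}\bigr),
\]
with the norms of $\varphi$ taken on $D_r$.
\end{itemize}

Apply Proposition~\ref{prop:corrector} to the adjoint $B=A^*$, obtaining $\delta_i$ and $\overline B_j$. With $s=\frac12-\frac1q\in(0,\frac12)$, set
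\begin{equation}\label{eq:eps}
\varepsilon_j=\sum_{i\in\Z}2^{-s|i-j|}\delta_i,\qquad\text{so that}\qquad\sum_{j\in\Z}\varepsilon_j\le C .
\end{equation}

\begin{lemma}\label{lem:compare}
Let $r=2^{-j}\le1$ and suppose $\varepsilon_j\le c_0$. Put $\overline B=\overline B_j(0)$, and let $v\in u+H^1_0(D_r)$ solve $\Div(\overline B^*\nabla v)=0$. Then
\[
r^{-1}\|u-v\|_r\le C\bigl(\varepsilon_j\|\nabla u\|_r+r\|f\|_r\bigr).
\]
\end{lemma}

\begin{proof}
The matrix $\overline B$ is elliptic by Proposition~\ref{prop:corrector}(3). A dyadic dilation only shifts the indices, so we may assume $j=0$. Write $D=D_1$ and $\|\cdot\|$ for the norm of $L^2(D)$. Let $w=u-v$, and let $z\in H^1_0(D)$ solve $-\Div(\overline B\nabla z)=w$. The equations for $z$, $v$ and $u$ give
\begin{equation}\label{eq:dual}
\|w\|^2=\int_D\ip{\nabla u}{\overline B\nabla z}=\int_D\ip{\nabla u}{(\overline B-B)\nabla z}+\int_D\ip fz .
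\end{equation}
The last term is at most $C\|f\|\|w\|$ in modulus.

The layer $L_t=\{x\in D:\dist(x,\partial D)<t\}$ has measure at most $Ct$. By the estimates of H\"older and Meyers, $\|\nabla z\|_{L^2(L_t)}\le Ct^s\|w\|$. The interior $H^2$ estimate and a covering argument then give $\|\nabla^2z\|_{L^2(L_{2t}\setminus L_t)}\le Ct^{s-1}\|w\|$ for $t\le1$. For $i\ge1$, choose $\chi_i\in C_c^\infty(D;[0,1])$ with $\chi_i=0$ on $L_{2^{-i}}$, $\chi_i=1$ outside $L_{2^{1-i}}$, and $|\nabla\chi_i|\le C2^i$. Summing over dyadic $t\ge2^{-i}$, we find
\begin{equation}\label{eq:layer}
\|(1-\chi_i)\nabla z\|+2^{-i}\|\nabla(\chi_i\nabla z)\|\le C2^{-si}\|w\| .
\end{equation}

Expand $\nabla z$ in an orthonormal basis of $V$, and consider one term $\zeta e$, with $\zeta$ scalar. By \eqref{eq:flux},
\[
(\overline B-B)e=(\overline B-\overline B_0(x))e+\sum_{i\ge1}(B\nabla\phi_i-\Div\sigma_i).
\]
By Proposition~\ref{prop:corrector}(1), the first term contributes at most $C\varepsilon_0\|\nabla u\|\|w\|$ to \eqref{eq:dual}. In the $i$th term of the sum, split $\zeta=(1-\chi_i)\zeta+\zeta_i$ with $\zeta_i=\chi_i\zeta$. By \eqref{eq:blocks} and \eqref{eq:layer}, the part $(1-\chi_i)\zeta$ contributes at most $C2^{-si}\delta_i\|\nabla u\|\|w\|$.

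The function $\zeta_i$ lies in $H^1$ and has compact support in $D$. Test the equation for $u$ with $\zeta_i\phi_i$, and use that $\Div(\zeta_i\sigma_i)$ is divergence free. This gives
\begin{align*}
\int_D\ip{\nabla u}{\zeta_iB\nabla\phi_i}&=\int_D\ip{f}{\zeta_i\phi_i}-\int_D\ip{A\nabla u}{\phi_i\otimes\nabla\zeta_i},\\
\int_D\ip{\nabla u}{\zeta_i\Div\sigma_i}&=-\int_D\ip{\nabla u}{\sigma_i\nabla\zeta_i}.
\end{align*}
By \eqref{eq:blocks} and \eqref{eq:layer}, both expressions are at most $C2^{-si}\delta_i(\|\nabla u\|+\|f\|)\|w\|$ in modulus. Summing over $i$ and over the basis yields $\|w\|\le C(\varepsilon_0\|\nabla u\|+\|f\|)$.
\end{proof}

\begin{lemma}\label{lem:iterate}
In both settings, $\sup_{0<r\le1}\|\nabla u\|_r\le C(\|\nabla u\|_1+N)$.
\end{lemma}

\begin{proof}
In setting (I), let $\mathcal A$ be the set of all affine maps $\R^d\to\C^m$. In setting (B), let $\mathcal A$ consist of the maps $g(0)+\nabla g(0)x+a\,x_d$ with $a\in\C^m$. Define
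\[
H(r)=\min_{\ell\in\mathcal A}r^{-1}\|u-\ell\|_r,\qquad h(r)=|\nabla\ell_r|,
\]
where $\ell_r$ is the minimizer. Put $\beta=\min\{\alpha,1-d/p\}$, so that $r\|f\|_r\le Cr^\beta N$. Apply Caccioppoli's inequality to $u-\ell_r(0)$ in setting (I) and to $u-g$ in setting (B). It gives
\begin{equation}\label{eq:cacc}
\|\nabla u\|_{r/2}\le C\bigl(H(r)+h(r)+N\bigr).
\end{equation}
Let $\tau\le1/8$ be a power of $2$, to be fixed below. Since $D_{\tau r}$ contains a ball of radius comparable to $\tau r$,
\begin{equation}\label{eq:trivial}
H(\tau r)\le C_\tau H(r),\qquad h(\tau r)\le h(r)+C_\tau H(r).
\end{equation}

Let $r=2^{1-j}\le1$, and suppose first that $\varepsilon_j\le c_0$. Let $v$ be given by Lemma~\ref{lem:compare} on $D_{r/2}$. By \eqref{eq:cacc},
\begin{equation}\label{eq:close}
r^{-1}\|u-v\|_{r/2}\le C(\varepsilon_j+r^\beta)\bigl(H(r)+h(r)+N\bigr).
\end{equation}
The function $w=v-\ell_r$ solves the same constant coefficient system as $v$. In setting (B), it agrees on $\partial\Omega\cap B_{r/2}$ with
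\[
\varphi(x)=g(x)-g(0)-\nabla g(0)x-a\gamma(x'),\qquad|a|\le h(r)+CN .
\]
Here $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $[\nabla\varphi]_{C^\alpha}\le C(h(r)+N)$. In particular, the first order Taylor polynomial of $w$ at $0$ has the form $a'x_d$. So in both settings, the sum $\ell$ of $\ell_r$ and this Taylor polynomial belongs to $\mathcal A$. Schauder's estimate gives
\[
(\tau r)^{-1}\|v-\ell\|_{\tau r}\le C\tau^\alpha\bigl(r^{-1}\|v-\ell_r\|_{r/2}+r^\alpha(h(r)+N)\bigr).
\]
Combine this with \eqref{eq:close}, and fix $\tau$ small enough. We obtain
\begin{equation}\label{eq:decay}
H(\tau r)\le\tfrac12H(r)+C(\varepsilon_j+r^\beta)\bigl(H(r)+h(r)+N\bigr).
\end{equation}
If $\varepsilon_j>c_0$, then \eqref{eq:decay} follows from \eqref{eq:trivial} after enlarging $C$. So it holds for every $j\ge1$.

Take $C_\tau\ge1$ in \eqref{eq:trivial}, and set $\Phi(r)=h(r)+2C_\tau H(r)+N$. Then \eqref{eq:trivial} and \eqref{eq:decay} give
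\[
\Phi(\tau r)\le\bigl(1+C(\varepsilon_j+r^\beta)\bigr)\Phi(r),\qquad r=2^{1-j}.
\]
By \eqref{eq:eps}, $\Phi(\tau^k)\le C\Phi(1)$ for all $k\ge0$. Poincar\'e's inequality gives $\Phi(1)\le C(\|\nabla u\|_1+N)$. The lemma now follows from \eqref{eq:cacc}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For (1), apply Lemma~\ref{lem:iterate} in setting (I), after rescaling, to the balls $B_{R/2}(x)$ with $x\in B_{R/2}$. Then use Lebesgue's differentiation theorem.

For (2), let $\mathcal N$ be the expression in parentheses on the right-hand side. The energy estimate gives $\|\nabla u\|_{L^2(\Omega)}\le C\mathcal N$. Lemma~\ref{lem:iterate} in setting (B) then gives
\[
\fint_{\Omega\cap B_r(x_0)}|\nabla u|^2\le C\mathcal N^2\qquad\text{for all }x_0\in\partial\Omega\text{ and }r>0 .
\]
For $x\in\Omega$, let $R=\dist(x,\partial\Omega)$ and let $x_0$ be a nearest boundary point. Since $B_R(x)\subseteq\Omega\cap B_{2R}(x_0)$, we have $\fint_{B_R(x)}|\nabla u|^2\le C\mathcal N^2$. Part (1) on $B_R(x)$ finishes the proof.
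\end{proof}

\subsection{Proof of Corollary~\ref{cor:CZ} and Theorem~\ref{thm:approx}}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:CZ}}]
We use the following case of \cite[Theorem~3.1]{She05}. Let $T$ be a bounded linear operator on $L^2(\R^d)$. Suppose that $\|TF\|_{L^\infty(B)}\le C(\fint_{2B}|TF|^2)^{1/2}$ for every ball $B$ and every $F$ that vanishes on $4B$. Then $T$ is bounded on $L^q$ for $2<q<\infty$, with a bound depending only on $d$, $q$, $C$ and its $L^2$ norm.

By \eqref{eq:interior}, this applies to $T\colon F\mapsto\lambda\nabla u$. The adjoint of $T$ is the same operator for $A^*$, which gives the range $1<q<2$. Part (2) follows from \eqref{eq:interior} and Caccioppoli's inequality by letting $R\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:approx}}]
We may assume $\|f\|_\CB=\lambda$. We remove the lower order terms by adding a variable $t\in\R$. Let $J=\operatorname{diag}(I_d,\ii)$ and put
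\[
E=I-\lambda K^{-2}J\mathbf AJ^{-1},\qquad F_0=\lambda K^{-2}e^{\ii t}(0,\ii f).
\]
Then $E$ satisfies the bounds in \eqref{eq:normal} on $\R^{d+1}$, and $\|F_0\|_\CB\le1$. For $U=\nabla_{x,t}(e^{\ii t}u)=e^{\ii t}J(\nabla u,u)$, equation \eqref{eq:scalar} is equivalent to
\[
\Div_{x,t}\bigl((I-E)U-F_0\bigr)=0 .
\]
All the fields $U$, $EU$ and $F_0$ have Fourier support in $\{\xi_{d+1}=1\}$. Near this hyperplane, the symbols of $P$ and $Q=Q_{-2}$ coincide. So the equation becomes $U=Q(EU+F_0)$. This has a unique solution in $\CU$, namely
\[
U=\sum_{k\ge0}U_k,\qquad U_k=(QE)^kQF_0 .
\]
Each $U_k$ has the form $\nabla_{x,t}(e^{\ii t}v_k)$ with $v_k=v_k(x)\in C^1$, and $\|U_k\|_\CB\le2^k$.

Let $\rho=\theta^{-1/2}>1$ and $|z|=\rho$. Apply Lemma~\ref{lem:weight} with $(1+\eta)\theta^{1/2}<1$. It shows that $U(z)=\sum_kz^kU_k$ converges in $\CU$ and is bounded there by $C$. The field $U(z)$ is a gradient, and it solves $\Div_{x,t}((I-zE)U(z)-F_0)=0$. The complex coefficient $I-zE$ satisfies Assumption~\ref{assum} with constants $1-\theta^{1/2}$ and $1+2\rho$. By \eqref{eq:interior} on unit balls, $\|U(z)\|_\infty\le C$. Cauchy's integral formula now gives
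\begin{equation}\label{eq:geometric}
\|U_k\|_\infty\le C\rho^{-k}.
\end{equation}
Hence $u=\sum_kv_k$ converges uniformly together with its gradient. This proves existence, uniqueness, $C^1$ regularity and the $W^{1,\infty}$ bound. By uniqueness, $u$ is real.

Let $k_0$ be the least positive integer with $\sum_{k\ge k_0}C\rho^{-k}\le\varepsilon/2$, with $C$ as in \eqref{eq:geometric}. Then $v=\RE\sum_{k<k_0}v_k$ satisfies $\|u-v\|_{H^1(\mu)}\le\varepsilon/2$. Since $\log\rho\ge\lambda^2/(4K^2)$ and $8\log2<6$, we have $4^{k_0}\le C\varepsilon^{-6K^2/\lambda^2}$.

The Fourier measure $\nu$ of $v$ satisfies $\int(1+|\omega|^2)^{1/2}\dd|\nu|\le\sum_{k<k_0}\|U_k\|_\CB\le2^{k_0}$. So we can write $v(x)=\EE[a\cos(w^\top x+b)]$ with random parameters satisfying $|a|(1+|w|^2)^{1/2}\le2^{k_0}$. Each such neuron has $H^1(\mu)$ norm at most $2^{k_0}$. The average $u_n$ of $n$ independent copies therefore satisfies $\EE\|v-u_n\|_{H^1(\mu)}^2\le4^{k_0}/n$. Taking $n=\lceil4^{k_0+1}\varepsilon^{-2}\rceil$ completes the proof.
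\end{proof}

\appendix
\section{Examples Showing Sharpness}\label{app:sharp}

We prove Proposition~\ref{prop:sharp}. Both examples adapt known constructions.

\medskip\noindent\textbf{The hypothesis.}
We use a radial coefficient of the type considered in \cite{JMV09}. Let $h_0$ be smooth, with $h_0(t)=0$ for $t\le1$ and $h_0(t)=\log t$ for $t\ge2$. Put $h=\gamma h_0$ with $\gamma>0$. With $t=\log(1/|x|)$, define
\[
u(x)=x_1e^{h(t)},\qquad A(x)=I_d+\varrho(t)\Bigl(I_d-\frac{xx^\top}{|x|^2}\Bigr),\qquad\varrho=\frac{h''+(h')^2-d\,h'}{d-1}.
\]
For small $\gamma$ we have $|\varrho|\le1/2$. The field $A-I_d$ is continuous and supported in $|x|\le1/e$. We extend it $2\pi$-periodically.

In polar coordinates, $u=\varphi(r)x_1/r$ with $\varphi=re^{h}$. The equation $\Div(A\nabla u)=0$ reads
\[
r^2\varphi''+(d-1)r\varphi'=(d-1)(1+\varrho)\varphi .
\]
The left-hand side equals $\bigl(d-1-d\,h'+(h')^2+h''\bigr)\varphi$, so the equation holds in $B_1\setminus\{0\}$. Since $u\in H^1(B_1)$ and a point has zero capacity, it holds weakly in $B_1$. Near the origin $u=x_1(\log(1/|x|))^\gamma$, which is not Lipschitz.

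For $0<|x|\le1/e$ we have $|\nabla^j(A-I_d)(x)|\le C_j|x|^{-j}/\log(1/|x|)$. To estimate the Fourier coefficient at a large $k\in\Z^d$, split the integral smoothly at $|x|\approx1/|k|$. Bound the inner part directly, and integrate the outer part by parts $d+1$ times. Both parts are $O(|k|^{-d}/\log|k|)$. The $n$th largest Fourier coefficient is therefore $O(1/(n\log n))$. This proves (1).

\medskip\noindent\textbf{The conclusion.}
By the theorem of Wiener and Pitt \cite{WP38} (see also \cite[Section~5.3]{Rud62}), there is $g\in\CB(\R)$ with $\inf|g|\ge1$ and $1/g\notin\CB(\R)$. Let $a=|g|^2$. Then $1/a\notin\CB(\R)$, because $1/g=\overline g/a$. The functions
\[
u_\varepsilon(x)=\int_0^{x_1}\frac{\mathrm dt}{a(t/\varepsilon)}
\]
solve $\Div(a(x_1/\varepsilon)\nabla u_\varepsilon)=0$ and satisfy $|\nabla u_\varepsilon|\le1$.

Suppose that the infimum in (2) stays bounded along a sequence $\varepsilon\to0$. Restrict the extensions $G$ to the $x_1$-axis and dilate. This gives a bounded sequence in $\CB(\R)$ whose members agree with $1/a$ on $|t|<1/(2\varepsilon)$. A weak-$*$ limit of their Fourier measures represents $1/a$, which is a contradiction. This proves (2).

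\end{document}
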